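# Subgroup analysis for the sparsely observed functional linear model: a sharp threshold at 2K measurements per curve

Claude

*Autonomous unpublished manuscript*

## Abstract

In the heterogeneous functional linear model, subjects belong to latent subgroups with different coefficient functions. We determine how often each covariate curve must be measured for these functions to be recoverable. There are at most $K$ subgroups, with $K$ fixed and known, and they are separated and of non-negligible size. Each curve is observed with noise at $m$ uniform random times. Its law is unknown, subject to moment and nondegeneracy conditions. We treat two cases: membership independent of the curve with an unknown common error law, and arbitrary membership with normal errors of unknown variance. In both, the threshold is exactly $m=2K$. For $m<2K$, two models with no coefficient function in common can generate identically distributed data. For every $m\ge 2K$, and with the smoothness indices known, a polynomial-time estimator selects the number of subgroups consistently. It also attains the minimax rate of an oracle that observes all memberships.

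*Keywords:* Functional linear regression, Identifiability, Minimax rate, Sparse functional data, Subgroup analysis

## 1. Introduction

The functional linear model (FLM) relates a scalar response to a random curve through one coefficient function, and its theory for completely observed curves is well developed [3, 9]. When the population consists of latent subgroups, a more suitable model is

$$
y_i=\int_0^1X_i(t)\,\xi^0_{z_i}(t)\,dt+\epsilon_i,\qquad i\in\{1,\ldots,n\}. \tag{1}
$$

The memberships $z_i\in\{1,\ldots,K_0\}$, the number $K_0$ and the functions $\xi^0_1,\ldots,\xi^0_{K_0}$ are all unknown.

Several approaches to (1) are available. Preda and Saporta [14] used clusterwise partial least squares, and Yao, Fu and Lee [21] fitted a parametric mixture to principal component scores. Hoshikawa [10] allowed the covariate law to differ between subgroups. Sun, Liu and Wang [15], whose paper is the starting point of this one, dispensed with both a parametric error law and a prespecified $K_0$ by fusing subject-specific spline coefficients. They showed that the oracle estimator, which knows the memberships, is with high probability a local minimizer of their objective. For completely observed vector covariates, identifiability with unknown error laws is studied in [11, 12].

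The analysis in [15] takes the curves as given. In practice, including in the air quality study of that paper, one has only discrete measurements

$$
W_{ij}=X_i(T_{ij})+e_{ij},\qquad j\in\{1,\ldots,m\}. \tag{2}
$$

For a homogeneous FLM, two measurements per curve suffice, because covariances can be pooled over subjects [22]. Yan and Yao recently obtained the minimax rates of that model from sparse to dense sampling [19, 20]. Likewise, linear regression can be learned from two attributes per example [4], but not in general from one [2]. These results do not cover (1). There, a response that is poorly explained by the measured values may reflect either a different subgroup or the unmeasured part of the curve.

In this article we find the exact number of measurements required, and the minimax rate for every $m$. We assume that $K_0\le K$ for a fixed known $K$, that the subgroups are separated and non-negligible, and that the times are uniform. The unknown covariate law satisfies moment and nondegeneracy conditions. We consider two cases:

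- **(A)** $z_i$ is independent of $X_i$, and the common error law is unknown.
- **(B)** $z_i$ may depend on $X_i$ in any way, and $\epsilon_i\sim N(0,\sigma^2)$ with $\sigma^2$ unknown.

Let $s>1/2$ and $a>1/2$ be the smoothness indices of the coefficient functions and of the curves. In both cases the minimax squared $L^2$ risk has order one if $m<2K$, and order

$$
r_{n,m}=n^{-2s/(2s+2a+1)}+(nm)^{-2s/(2s+4a+1)} \tag{3}
$$

if $m\ge2K$. The rate (3) cannot be improved even if the memberships are revealed. One additional measurement per curve therefore takes the problem from non-identifiability to the oracle rate.

The threshold is not a count of moments. Regressing $y^j$ on the covariate, as in [5], yields the $j$th moment of the random coefficient function. With $2K$ measurements this is possible only for $j\le K$, whereas a law with $K$ atoms may require $2K-1$ moments. We close this gap with a collinearity lemma of Cayley–Bacharach type [1, 7], combined with a compactness argument of the kind used for finite mixtures [6]. Case (B) uses the product polynomial of generalized principal component analysis [18] and Lindsay's principle of choosing the smallest admissible variance [13]. The impossibility result places the coefficient functions on two regular polygons, and hides the difference between them with a device adapted from dithered quantization [8]. A threshold of $2K-1$ is known for mixtures observed through conditionally independent replicates [17]. That result does not apply here, since measurements on one curve are dependent and there is only one response.

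Section 2 presents the estimator, the algorithm and the theorems. Section 3 concludes. All proofs are in the Appendix.

## 2. Methods

### 2.1. Penalized moment estimation

Let $\phi_1=1$ and $\phi_l(t)=\sqrt2\cos\{(l-1)\pi t\}$ for $l\ge2$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and $|\cdot|$ for the Euclidean norm. Put $\|f\|_r^2=\sum_l l^{2r}\langle f,\phi_l\rangle^2$. Fix $a,s>1/2$ and $M\ge1$, and set

$$
p=\big\lceil\min\{n^{1/(2s+2a+1)},(nm)^{1/(2s+4a+1)}\}\big\rceil,\qquad \delta=p^{-(s+a)},
$$

so that $p^{-2s}\asymp r_{n,m}$. Let $\mathcal S_p$ be the span of $\phi_1,\ldots,\phi_p$, and let $\Xi=\{f\in\mathcal S_p:\|f\|_s\le M\}$.

Suppose $m\ge2K$, and let $x_l=\langle X,\phi_l\rangle$. For $\mathbf l=(l_1,\ldots,l_r)\in\{1,\ldots,p\}^r$, define

$$
x_{\mathbf l}=x_{l_1}\cdots x_{l_r},\qquad \omega_{\mathbf l}=l_1^{a}(l_2\cdots l_r)^{-s},
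$$

with $x_{\mathbf l}=\omega_{\mathbf l}=1$ if $r=0$. For $j+r\le2K$, an unbiased estimator of $E(y^jx_{\mathbf l})$ is

$$
\hat E(y^jx_{\mathbf l})=\frac1n\sum_{i=1}^ny_i^j\,\frac{(m-r)!}{m!}\sum_{j_1,\ldots,j_r\ \mathrm{distinct}}\ \prod_{h=1}^rW_{ij_h}\phi_{l_h}(T_{ij_h}). \tag{4}
$$

We extend $\hat E$ linearly to polynomials. For each candidate number of subgroups $L\le K$, we next define a compact convex parameter set $\Theta_L$ and residual polynomials $g_j(\theta)$.

In case (A), $\theta$ consists of $\xi_1,\ldots,\xi_L\in\Xi$, a probability vector $(\pi_k)$, and error moments $\kappa_1,\ldots,\kappa_{2K-1}\in[-M,M]$. With $\kappa_0=1$, let

$$
g_j(\theta)=y^j-\mu_j(\theta),\qquad \mu_j(\theta)=\sum_{k=1}^L\pi_k\sum_{i=0}^j\binom ji\kappa_{j-i}\langle X,\xi_k\rangle^i.
$$

A pair $(j,r)$ is *admissible* if $1\le j\le2K-1$ and $0\le r\le2K-j$. In this case we put $v=0$.

In case (B), $\theta$ consists of $\xi_1,\ldots,\xi_L\in\Xi$ and a variance $v\in[0,M]$. Let

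$$
g_j(\theta)=\mathcal H_v(y^jP_\xi),\qquad P_\xi=\prod_{k=1}^L(y-\langle X,\xi_k\rangle),\qquad \mathcal H_v=\sum_{i\ge0}\frac{(-v/2)^i}{i!}\,\partial_y^{2i}.
$$

On polynomials, $\mathcal H_v$ inverts convolution with $N(0,v)$. Here $(j,r)$ is admissible if $j,r\ge0$ and $j+r\le L$.

In either case, let $\hat\Psi(\theta)$ be the vector with entries $\omega_{\mathbf l}\hat E\{g_j(\theta)x_{\mathbf l}\}$, for all admissible $(j,r)$ and all $\mathbf l\in\{1,\ldots,p\}^r$. The objective function is

$$
Q_n(\theta)=|\hat\Psi(\theta)|+\lambda_1v+\lambda_2L,\qquad \lambda_1=\frac1{\log n},\quad\lambda_2=\lambda_1^{1+1/K}. \tag{5}
$$

The first term measures how far the moment equations are from holding. Its weights amplify one index and damp all the others, so its stochastic error has the same order as in a homogeneous FLM. The second term excludes spurious solutions with too large a variance. The third selects the number of subgroups.

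### 2.2. Computing algorithm

Let $\|\theta\|_*^2$ be $\sum_k\|\xi_k\|_{-a}^2$ plus the sum of squares of the other coordinates of $\theta$. The objective (5) is not convex, so we run Gauss–Newton steps with shrinking radii from a coarse net.

**Algorithm 1.**

1. For each $L\le K$, form the $\lambda_1$-net of $(\Theta_L,\|\cdot\|_*)$ described in Appendix A.
2. From each net point $\theta^{(0)}$, and for $t=0,\ldots,\lceil\log_2n\rceil$, let $\theta^{(t+1)}$ minimize
$$
|\hat\Psi(\theta^{(t)})+\hat\Psi'(\theta^{(t)})(\theta-\theta^{(t)})|
$$
over $\theta\in\Theta_L$ with $\|\theta-\theta^{(t)}\|_*\le2^{-t}\lambda_1$. An error of $\delta$ in the minimum value is allowed.
3. Return the visited point with the smallest value of $Q_n$.

**Remark 1.** Each minimization in step 2 is convex, and the net has $n^{o(1)}$ points. For fixed $K$, the running time is polynomial in $n$ and $m$.

### 2.3. Statistical properties

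Let $K_0\le K$ and $b>0$. We use the following conditions.

**(C1)** Subjects are independent and identically distributed. Within a subject, $(X,z)$, $\epsilon$, $T_1,\ldots,T_m$ and $e_1,\ldots,e_m$ are mutually independent. The $T_j$ are uniform on $[0,1]$. The $e_j$ share a law with mean zero and variance at most $M$, and $E\epsilon^{4K}\le M$.

**(C2)** For all $k\ne k'$, we have $\|\xi^0_k-\xi^0_{k'}\|\ge b$. For all $k$, we have $\|\xi_k^0\|_s\le M$ and $\Pr(z=k)\ge b$.

**(C3)** For all $f\in L^2$, $E\langle X,f\rangle^{4K}\le M\|f\|_{-a}^{4K}$. If $r\le2K$ and $f_1,\ldots,f_r$ are orthonormal for $\|\cdot\|_{-a}$, then $(\langle X,f_1\rangle,\ldots,\langle X,f_r\rangle)$ has a density bounded by $M$.

Condition (C3) makes $\|\cdot\|_{-a}$ equivalent to the prediction norm. It holds for centered Gaussian processes with $\operatorname{Var}\langle X,f\rangle\asymp\|f\|_{-a}^2$, for their finite mixtures, and for all laws with a bounded density relative to these. It requires neither independent scores nor known eigenfunctions.

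Let $\mathcal P_A$ and $\mathcal P_B$ be the classes of models that satisfy (C1)–(C3) in cases (A) and (B). Let $d_H$ be the $L^2$ Hausdorff distance between the estimated and the true sets of coefficient functions.

**Theorem 1.** *Suppose $m\ge2K$, $n\ge3$, and (C1)–(C3) hold in case (A) or (B). Let $\hat\theta\in\Theta_{\hat K}$ be a global minimizer of (5), or the output of Algorithm 1, for that case. Then*

$$
\Pr(\hat K\ne K_0)\le C\delta^2\log^6n,\qquad E\,d_H^2\le C\,r_{n,m},
$$

*where $C$ depends only on $K,a,s,M,b$. After relabeling, $\max_k\|\hat\xi_k-\xi_k^0\|_{-a}=O_p(\delta)$.*

Theorem 1 concerns a specified, computable estimator. Its squared prediction rate is

$$
\delta^2\asymp n^{-2(s+a)/(2s+2a+1)}+(nm)^{-2(s+a)/(2s+4a+1)},
$$

which is the rate found in [19] for a single group. The next theorem shows that the requirement $m\ge2K$ cannot be weakened.

**Theorem 2.** *For every $K\ge1$ there are two models $P_+$ and $P_-$ with the following properties.*

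1. *Each has $K$ subgroups of probability $1/K$, with membership independent of the curve. Each satisfies (C2) and (C3) with $b=1/K$ and a constant $M$ depending only on $K,a,s$.*
2. *Their coefficient functions satisfy $\|\xi_k^+-\xi_{k'}^-\|\ge2\sin\{\pi/(6K)\}$ for all $k,k'$.*
3. *For any common error law and all $t_1,\ldots,t_{2K-1}$, the vector $(y,X(t_1),\ldots,X(t_{2K-1}))$ has the same law under $P_+$ and $P_-$.*

Thus $2K-1$ measurements can fail even when they are exact, and when the number of subgroups, their proportions and the error law are known. With normal errors, the equal mixture of $P_+$ and $P_-$ is a model of type (B) with $2K$ subgroups that again produces the same data. Theorem 2 is a worst-case statement. Its curves are not Gaussian, and special covariate laws may need fewer measurements.

**Theorem 3.** *Let $b\le1/K$ and $M\ge M_0(K,a,s)$, where $M_0$ is a sufficiently large constant. For $\mathcal P=\mathcal P_A$ and for $\mathcal P=\mathcal P_B$, uniformly in $n\ge3$ and $m\ge1$,*

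$$
\inf_{\text{estimators}}\ \sup_{\mathcal P}E\,d_H^2\asymp
\begin{cases}1,&m<2K,\\ r_{n,m},&m\ge2K.\end{cases}
$$

*The lower bound of order $r_{n,m}$ remains valid if $z_1,\ldots,z_n$ are observed and the laws of $X$, $\epsilon$ and $e$ are known.*

There are therefore two phase transitions. Consistent estimation becomes possible at $m=2K$. The rate for completely observed curves is reached at $m\asymp n^{2a/(2s+2a+1)}$. Only the first transition depends on the number of subgroups.

## 3. Conclusion

Under (C1)–(C3), in cases (A) and (B), $m$ measurements per curve resolve up to $\lfloor m/2\rfloor$ subgroups and in general no more. Whenever the subgroups can be resolved, not knowing the memberships costs only a constant factor in risk. For study design, this means that recruiting more subjects cannot always compensate for too few visits.

Several questions remain. The estimator uses $K$, $a$, $s$ and $M$, and we have not studied adaptation or finite-sample performance. The theorems concern the number of subgroups and their coefficient functions, and make no claim about individual memberships. If membership and the error law are both unrestricted, Theorem 2 still applies, but we do not know whether $2K$ measurements suffice.

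## Appendix

The positive constants $c$ and $C$ depend only on $K,a,s,M,b$ and may change from line to line.

### A. Details of the algorithm

To build the net, truncate each $\xi_k$ after $J=\lceil C\lambda_1^{-1/(s+a)}\rceil$ coefficients, and round these toward zero to multiples of $c\lambda_1$. The result stays in $\Xi$. Its distance from $\xi_k$ in $\|\cdot\|_{-a}$ is at most $MJ^{-(s+a)}+c\lambda_1(\sum_l l^{-2a})^{1/2}$. Use grids of mesh $c\lambda_1$ for the other parameters. Since $s+a>1$, this gives a $\lambda_1$-net with at most $(C/\lambda_1)^{CJ}=n^{o(1)}$ points.

There are $O(p^{2K})$ moments (4), and each takes $O(nm^{2K})$ operations. Each iteration is a least squares problem in $O(p)$ variables with linear and convex quadratic constraints, to be solved to accuracy $\delta\ge cn^{-1/2}$. This justifies Remark 1.

### B. Proofs of Theorems 1–3

#### Proof of Theorem 1

We may take $n$ large. Hölder's inequality gives

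$$
\|f\|\le\|f\|_{-a}^{s/(s+a)}\|f\|_s^{a/(s+a)}. \tag{B.1}
$$

Let $\xi_k^*$ be the projection of $\xi_k^0$ on $\mathcal S_p$, so that $\|\xi_k^*-\xi_k^0\|_{-a}\le M\delta$. By (B.1) and (C2), there is a constant $b_1>0$ with $\|\xi_k^*-\xi_{k'}^*\|_{-a}\ge b_1$ for $k\ne k'$.

Let $\theta^*\in\Theta_{K_0}$ consist of the $\xi_k^*$ and the true values of the other parameters. Thus $v^*=0$ in case (A) and $v^*=\sigma^2$ in case (B). Let $E^*$ denote expectation with $y$ replaced by $y^*=\langle X,\xi_z^*\rangle+\epsilon$. Define $\Psi$ like $\hat\Psi$, with $E^*$ in place of $\hat E$. Then $\Psi(\theta^*)=0$ in both cases. For $\theta\in\Theta_{K_0}$, let $d(\theta,\theta^*)$ be the minimum of $\|\theta-\theta^*\|_*$ over relabelings. Finally, put

$$
\eta=\delta+\max_{L\le K}\sup_{\theta\in\Theta_L}|\hat\Psi(\theta)-\Psi(\theta)|.
$$

The proof uses Lemmas 1 and 2 below. By Lemma 1, the event $\mathcal E=\{\eta\le\lambda_1^3\}$ has probability at least $1-C\delta^2\log^6n$. Steps 1 and 2 are carried out on $\mathcal E$.

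*Step 1: the algorithm visits a point $\theta^\dagger\in\Theta_{K_0}$ with $\|\theta^\dagger-\theta^*\|_*\le C\eta$.* Along the segment from $\tilde\theta$ to $\theta$ in $\Theta_L$, the map $\hat\Psi-\Psi$ is a polynomial of bounded degree on $[0,1]$ with norm at most $\eta$. Its derivative therefore has norm at most $C\eta$. Together with Lemma 1, this gives

$$
|\hat\Psi(\tilde\theta)+\hat\Psi'(\tilde\theta)(\theta-\tilde\theta)-\Psi(\theta)|\le C(\eta+\|\theta-\tilde\theta\|_*^2). \tag{B.2}
$$

Let $\rho_t=2^{-t}\lambda_1$, and consider a run that starts within $\rho_0$ of $\theta^*$. If $\|\theta^{(t)}-\theta^*\|_*\le\rho_t$, then $\theta^*$ is feasible at iteration $t$. Applying (B.2) to $\theta^*$ and to $\theta^{(t+1)}$ gives $|\Psi(\theta^{(t+1)})|\le C(\eta+\rho_t^2)$.

The point $\theta^{(t+1)}$ lies within $2\rho_t$ of $\theta^*$. Hence its labeling is optimal and Lemma 2 applies, so that

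$$
\|\theta^{(t+1)}-\theta^*\|_*\le C_1(\eta+\rho_t^2)
$$

for a constant $C_1\ge1$. For large $n$, the right side is at most $\rho_{t+1}$ whenever $\rho_t\ge4C_1\eta$. Since $\eta\ge1/n$, the first $t$ with $\rho_t<4C_1\eta$ is at most $\lceil\log_2n\rceil$. Take $\theta^\dagger=\theta^{(t)}$ for this $t$.

*Step 2: selection.* Both versions of $\hat\theta$ satisfy $Q_n(\hat\theta)\le Q_n(\theta^\dagger)$. Since $\Psi$ is Lipschitz,

$$
|\Psi(\hat\theta)|+\lambda_1(\hat v-v^*)+\lambda_2(\hat K-K_0)\le C\eta=o(\lambda_2). \tag{B.3}
$$

Let $v_0$ be the constant in Lemma 2. If $\hat v>v^*+v_0$, the left side is at least $\lambda_1v_0-K\lambda_2$, which contradicts (B.3). So Lemma 2 applies to $\hat\theta$.

If $\hat K<K_0$, the left side is at least $c-o(1)$. If $\hat K>K_0$, then $K\ge2$ and the left side is at least

$$
\lambda_2+\inf_{w\ge0}(cw^K-\lambda_1w)\ge\lambda_2-C\lambda_1^{K/(K-1)}\ge\lambda_2/2.
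$$

Both possibilities contradict (B.3), so $\hat K=K_0$. Now (B.3) gives $(c-\lambda_1)d(\hat\theta,\theta^*)\le C\eta$. After relabeling, $\|\hat\xi_k-\xi_k^0\|_{-a}\le C\eta$ for every $k$.

*Step 3: risk.* On $\mathcal E$, (B.1) gives $d_H\le C\eta^{s/(s+a)}$, and $d_H\le2M$ always. By Jensen's inequality,

$$
E\,d_H^2\le C\delta^{2s/(s+a)}+C\delta^2\log^6n\le Cp^{-2s}.
$$

The last step uses $p\ge n^{1/(2s+4a+1)}$. ∎

**Lemma 1.** *We have $E\eta^2\le C\delta^2$. On each $\Theta_L$, the map $\Psi$ and its first two derivatives with respect to $\|\cdot\|_*$ are bounded by $C$.*

*Proof.* For any square-integrable random variable $D$ and any $r\le2K$,

$$
\sum_{\mathbf l\in\{1,\ldots,p\}^r}\omega_{\mathbf l}^2\{E(Dx_{\mathbf l})\}^2\le C\,ED^2. \tag{B.4}
$$

This is clear for $r=0$. For $r\ge1$ and fixed $l_2,\ldots,l_r$, Hölder's inequality and (C3) give

$$
\sum_{l_1\le p}l_1^{2a}\{E(Dx_{\mathbf l})\}^2=\sup_{f\in\mathcal S_p,\ \|f\|_{-a}\le1}\{E(D\langle X,f\rangle x_{l_2}\cdots x_{l_r})\}^2\le C\,ED^2.
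$$

The remaining weights are summable because $s>1/2$, which proves (B.4).

Each $g_j(\theta)$ has degree at most $2K$ in $y$ and the $\langle X,\xi_k\rangle$. By Hölder's inequality, it is bounded in mean square, and so are its first two derivatives in unit directions. Thus (B.4) proves the second assertion. Replacing $y$ by $y^*$ changes $g_j(\theta)$ by at most $C\delta$ in root mean square. So replacing $E^*$ by $E$ changes $\Psi$ by at most $C\delta$.

It remains to bound the effect of $\hat E-E$. Let

$$
\mathcal N^2=\sum_{j+r\le2K}\ \sum_{\mathbf l\in\{1,\ldots,p\}^r}\omega_{\mathbf l}^2\{(\hat E-E)(y^jx_{\mathbf l})\}^2.
$$

In $g_j(\theta)$, expand each factor $\langle X,\xi_k\rangle$ as $\sum_l(l^s\langle\xi_k,\phi_l\rangle)\,l^{-s}x_l$ and apply the Cauchy–Schwarz inequality. Since $\|\xi_k\|_s\le M$, this gives $\eta\le C(\delta+\mathcal N)$.

Let $U$ be the average over distinct indices in (4), for one subject. Write $W_j\phi_{l_h}(T_j)=x_{l_h}+\zeta_{jh}$. Given $(X,y)$, the $\zeta_{jh}$ are centered and independent across $j$, with variances at most $2(\|X\|^2+M)$. Expanding the product gives

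$$
U=\sum_{S\subset\{1,\ldots,r\}}U_S\prod_{h\notin S}x_{l_h},
$$

where $U_S$ is the average of $\prod_{h\in S}\zeta_{j_hh}$ over distinct indices. Two such products are conditionally orthogonal unless they use the same set of indices. Hence

$$
E(U_S^2\mid X,y)\le\binom m{|S|}^{-1}\{2(\|X\|^2+M)\}^{|S|},
\qquad
E(U^2\mid X,y)\le C\prod_{h=1}^r\Big(x_{l_h}^2+\frac{1+\|X\|^2}m\Big).
$$

By (C3), Minkowski's inequality and $a>1/2$, we have $E\|X\|^{4K}\le C$. Hölder's inequality now gives $E(y^{2j}U^2)\le C\prod_h(l_h^{-2a}+m^{-1})$. Summing with the weights,

$$
E\mathcal N^2\le\frac Cn\sum_{l\le p}\Big(1+\frac{l^{2a}}m\Big)\le C\Big(\frac pn+\frac{p^{2a+1}}{nm}\Big)\le C\delta^2.\qquad∎
$$

**Lemma 2.** *There are constants $c,v_0>0$ such that, for large $n$ and every $\theta\in\Theta_L$ with $v\le v^*+v_0$,*

$$
|\Psi(\theta)|\ge
\begin{cases}
c,&L<K_0,\\
c\,d(\theta,\theta^*),&L=K_0,\\
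c\,(v^*-v)_+^K,&L>K_0.
\end{cases}
$$

*Proof.* For admissible $(j,r)$ and $f_1,\ldots,f_r\in\mathcal S_p$, the Cauchy–Schwarz inequality gives

$$
\Big|E^*\Big\{g_j(\theta)\prod_{h=1}^r\langle X,f_h\rangle\Big\}\Big|\le|\Psi(\theta)|\,\|f_1\|_{-a}\prod_{h\ge2}\|f_h\|_s. \tag{B.5}
$$

Call a polynomial *tame* if it is a combination of boundedly many terms $y^j\prod_h\langle X,f_h\rangle$ with bounded coefficients, where $f_h\in\mathcal S_p$, $\|f_1\|_{-a}\le C$, and $\|f_h\|_s\le C$ for $h\ge2$.

**Case (A).** The third bound is trivial. The first follows from the second by adding components of weight zero, since then $d(\theta,\theta^*)\ge b$.

Suppose that the second bound fails. Then there is a sequence of models, values of $p$, and optimally labeled $\theta$, with $d=\|\theta-\theta^*\|_*>0$ and $|\Psi(\theta)|/d\to0$. Put $D_j=\{\mu_j(\theta)-\mu_j(\theta^*)\}/d$. Since $E^*(y^j\mid X)=\mu_j(\theta^*)$, (B.5) shows that

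$$
E(D_jq)\to0\quad\text{for all tame polynomials }q(X)\text{ of degree at most }2K-j. \tag{B.6}
$$

For each member of the sequence, choose $2K$ functions $f_h$ that are orthonormal for $\|\cdot\|_{-a}$ and whose span contains all $\xi_k$ and $\xi_k^*$. Let $u_k,u_k^*\in\mathbb R^{2K}$ be the coordinates of $\xi_k,\xi_k^*$, and let $Z=(\langle X,f_h\rangle)_h$. Pass to a subsequence along which the following converge: $d$, the coordinates of $\theta$ and $\theta^*$, their differences divided by $d$, and the law of $Z$. By (C3), the limit $Z_\infty$ has a density, and moments of order at most $2K$ converge. For polynomials $F$ on $\mathbb R^{2K}$, define

$$
\Delta(F)=\lim\frac1d\sum_k\{\pi_kF(u_k)-\pi_k^*F(u_k^*)\},\qquad \gamma_j=\lim\frac{\kappa_j-\kappa_j^*}d.
$$

If $d\to0$, then $\Delta$ combines one value and one directional derivative at each of $K_0$ distinct points. The difference quotients form a unit vector and $\pi_k^*\ge b$, so $(\Delta,\gamma)\ne0$.

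If $\lim d>0$, then $\Delta$ is a signed measure with at most $2K_0$ atoms. Again $(\Delta,\gamma)\ne0$, since otherwise the limits of $\theta$ and $\theta^*$ would agree up to relabeling.

In both cases $\Delta(1)=0$, and $\Delta$ has length at most $2K$ in the sense of Lemma 3 below.

Let $\Delta_j(x)=\Delta\{u\mapsto(u^\top x)^j\}$, and let $j\ge1$ be the smallest index with $(\Delta_j,\gamma_j)\ne0$. Powers of linear forms span the polynomials, so $\Delta$ annihilates all polynomials of degree less than $j$. Lemma 3(a) shows that $j$ exists and that $j\le2K-1$. By the minimality of $j$, the coefficients of $D_j$, as a polynomial in $Z$, converge to those of the nonzero polynomial

$$
R(x)=\Delta_j(x)+\gamma_j.
$$

Suppose first that $j\le K$. Telescoping shows that $D_j$ is tame, because each term contains at most one factor $\langle X,\xi_k-\xi_k^*\rangle/d$. Its degree is at most $2K-j$. Taking $q=D_j$ in (B.6) gives $ER(Z_\infty)^2=0$. This is impossible because $Z_\infty$ has a density.

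Suppose next that $j>K$. If $\Delta=0$, then $q=1$ gives $\gamma_j=0$, a contradiction. Otherwise Lemma 3 shows that $\Delta$ lies on a line and has length at least $K+2\ge3$. It therefore has two distinct support points $u$ and $u'$. The value $\Delta(F)$ depends only on the polynomial $t\mapsto F(u+t(u'-u))$, and it vanishes when that polynomial has degree less than $j$. Hence, for some real $\beta$,

$$
R(Z_\infty)=\beta V^j+\gamma_j,\qquad V=(u'-u)^\top Z_\infty.
$$

Both $u$ and $u'$ are limits of coordinate vectors of elements of $\Xi$. Powers of the corresponding differences are tame, so (B.6) gives

$$
E\{(\beta V^j+\gamma_j)\,q(V)\}=0\quad\text{whenever }\deg q\le2K-j.
$$

If $j$ is odd, $\beta t^j+\gamma_j$ changes sign at most once, and $2K-j\ge1$. If $j$ is even, it changes sign at most twice, and $2K-j\ge2$. We may therefore take $q$ to be the monic polynomial whose roots are exactly these sign changes. The integrand then has constant sign and is almost surely nonzero. This contradiction settles case (A).

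**Case (B).** Put $Y=\langle X,\xi_z^*\rangle$ and $w=v-v^*$. Normality of $\epsilon$ gives $E^*(\mathcal H_vF)=E\{(\mathcal H_wF)(Y)\}$, where the argument $X$ is suppressed. By (B.5), every tame $q$ of total degree at most $L$ satisfies

$$
|E\{\mathcal H_w(qP_\xi)(Y)\}|\le C|\Psi(\theta)|. \tag{B.7}
$$

In particular, $G(w)=E\{(\mathcal H_wP_\xi^2)(Y)\}$ satisfies $|G(w)|\le C|\Psi(\theta)|$.

For $w\le0$ we have $G(w)=E\{P_\xi(Y+|w|^{1/2}\zeta)^2\}$, with $\zeta$ an independent standard normal variable. By (C3), the density of $\langle X,f\rangle+|w|^{1/2}\zeta$ is at most $\sqrt2M/\tau$, where $\tau^2=\|f\|_{-a}^2+|w|$. So this variable is smaller than $c\tau$ in absolute value with probability at most $b/(2K)$. Apply this bound to the $L$ factors of $P_\xi$ on the event $\{z=k\}$, whose probability is at least $b$. We obtain

$$
G(w)\ge c\max_{k\le K_0}\prod_{k'\le L}\big(\|\xi_k^*-\xi_{k'}\|_{-a}^2+|w|\big),\qquad w\le0. \tag{B.8}
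$$

Since $|w|\le M$, this proves the third bound.

If $L<K_0$, some $\xi_k^*$ is at distance at least $b_1/2$ from every $\xi_{k'}$. Then $G(w)\ge c$ for $w\le0$. As $G$ is $C$-Lipschitz, $G(w)\ge c/2$ for $w\le v_0$ when $v_0$ is small. This proves the first bound.

Let $L=K_0$, label $\theta$ optimally, and put $d_\xi^2=\sum_k\|\xi_k-\xi_k^*\|_{-a}^2$. Consider the disjoint open balls of radius $b_1/2$ around the $\xi_k^*$. Either one of them contains no $\xi_{k'}$, or each contains exactly one. In both cases (B.8) gives

$$
G(w)\ge c(d_\xi^2+|w|),\qquad w\le0. \tag{B.9}
$$

If $d_\xi>0$, apply (B.7) to the tame polynomial $q=(P_\xi-P_{\xi^*})/d_\xi$. Since $P_{\xi^*}(Y)=0$, the expectation in (B.7) equals $G(0)/d_\xi\ge cd_\xi$ at $w=0$. It is also $C$-Lipschitz in $w$. Therefore

$$
d_\xi\le C\{|\Psi(\theta)|+|w|\}. \tag{B.10}
$$

It remains to show that $|w|\le C|\Psi(\theta)|$. For $w\le0$ this follows from (B.9). For $w>0$, expansion around $(\xi^*,0)$ gives

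$$
G(w)\le-w\,E\prod_{k\ne z}\langle X,\xi_z^*-\xi_k^*\rangle^2+C(d_\xi^2+w^2).
$$

The expectation is at least $c$, by the argument that gave (B.8). Using (B.10) and the boundedness of $\Psi$, we get $cw\le C|\Psi(\theta)|+Cw^2$. This proves the claim for $w\le v_0$ when $v_0$ is small. ∎

For the next lemma, consider functionals on polynomials in at least two variables, of the form

$$
\Delta(F)=\sum_{u\in\mathcal U}\{c_uF(u)+h_u^\top\nabla F(u)\},
$$

where $\mathcal U$ is finite and each $(c_u,h_u)\ne0$. The *length* of $\Delta$ is $|\mathcal U|$ plus the number of nonzero $h_u$. We say that $\Delta$ *lies on a line* if that line contains $\mathcal U$ and is parallel to every $h_u$. The lemma is a special case of known results [1, 7], and we include a proof for completeness.

**Lemma 3.** *Let $\Delta\ne0$ annihilate all polynomials of degree at most $k$.*

*(a) Its length is at least $k+2$.*

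*(b) If its length is at most $2k+1$, then it lies on a line.*

*Proof.* (a) Choose $x$ such that the numbers $u^\top x$ are distinct and $h_u^\top x\ne0$ whenever $h_u\ne0$. Univariate Hermite interpolation gives a polynomial in $u^\top x$, of degree less than the length, on which $\Delta$ is nonzero.

(b) We use induction on $k$. The case $k=0$ is vacuous by (a). Define the weight of a line as the number of points $u\in\mathcal U$ on it, where $u$ counts twice if $h_u$ is nonzero and parallel to the line. Let $\ell$ be a line of maximal weight $t$. By (a), $t\ge2$.

Choose an affine function $A$ that vanishes on $\ell$, is nonzero on $\mathcal U\setminus\ell$, and satisfies $h_u^\top\nabla A\ne0$ for each $h_u$ not parallel to $\ell$. The functional $\Delta'(F)=\Delta(AF)$ annihilates polynomials of degree at most $k-1$. By the product rule, its length is that of $\Delta$ minus $t$, and so is at most $2k-1$.

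If $\Delta'\ne0$, then it lies on a line by induction, and its length is at least $k+1$ by (a). That line has weight at least $k+1$ for $\Delta$, so $t\ge k+1$. The length of $\Delta$ would then be at least $2k+2$, a contradiction. Hence $\Delta'=0$, and $\Delta$ lies on $\ell$. ∎

#### Proof of Theorem 2

Let $m=2K-1$. We first construct two planar models with the same moments of order at most $m$ given the response. We then build curves whose values at $m$ times reveal only those moments.

*Step 1: two polygons.* Let $\alpha=\pi/(6K)$, and define

$$
\xi_k^\pm=\cos(\alpha+2\pi k/K)\,\phi_1\pm\sin(\alpha+2\pi k/K)\,\phi_2,\qquad k\in\{1,\ldots,K\}.
$$

The smallest angle between the two polygons is $2\alpha$, which gives property 2.

Take independent variables $R,D,z,\vartheta$. Let $R$ be uniform on $[1,2]$, and let $D$ and $z$ be uniform on $\{1,\ldots,K\}$. Let $\vartheta$ have density proportional to

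$$
|\sin(K\vartheta-\pi/6)|\ \mathbf 1\{\pi/3\le K|\vartheta|\le2\pi/3\}.
$$

Put $Z^+=R\exp\{\mathrm i(\alpha+\vartheta+2\pi D/K)\}$ and $Z^-=\overline{Z^+}$. Suppose that the curves $X^\pm$ satisfy

$$
\langle X^\pm,\phi_1\rangle+\mathrm i\langle X^\pm,\phi_2\rangle=Z^\pm. \tag{B.11}
$$

Then both models have the same noiseless response,

$$
Y=\langle X^\pm,\xi_z^\pm\rangle=R\cos\{\vartheta+2\pi(D-z)/K\}.
$$

We claim that, for every bounded real function $g$ and every polynomial $q$ on $\mathbb C=\mathbb R^2$ of degree at most $m$,

$$
E\{g(Y)q(Z^+)\}=E\{g(Y)q(Z^-)\}. \tag{B.12}
$$

It suffices to show that $E\{g(Y)(Z^+)^j(Z^-)^l\}$ is real whenever $j+l\le2K-1$. The residue of $D-z$ modulo $K$ is uniform and independent of $(D,R,\vartheta)$. Averaging over $D$ shows that the expectation is zero unless $j-l\in\{0,K,-K\}$. It is clearly real if $j=l$. If $j-l=\pm K$, its imaginary part is

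$$
\pm E\big[R^{j+l}\,E\{g(Y)\mid R,\vartheta\}\,\sin(K\vartheta+\pi/6)\big].
$$

The conditional expectation is even in $\vartheta$. On the support of $\vartheta$, its density times $\sin(K\vartheta+\pi/6)$ is proportional to

$$
\operatorname{sign}(\vartheta)\sin(K\vartheta-\pi/6)\sin(K\vartheta+\pi/6),
$$

which is odd. So the imaginary part vanishes, and (B.12) follows.

*Step 2: the curves.* Let $S(\cdot)$ and $S'(\cdot)$ be independent copies of the $N$-dimensional random vector in Lemma 4 below, independent of all previous variables. Choose infinitely differentiable functions $\chi_{hi}$, for $h\in\{1,2\}$ and $i\le N$, with disjoint compact supports in $(0,1)$ and

$$
\langle\chi_{hi},\phi_{h'}\rangle=\mathbf 1\{h=h'\},\qquad h'\in\{1,2\}.
$$

This is possible because $\phi_1$ and $\phi_2$ are linearly independent on every interval. With further independent standard normal variables $\zeta_l$, set

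$$
X^\pm=\sum_{i=1}^NS_i(\operatorname{Re}Z^\pm)\chi_{1i}+\sum_{i=1}^NS_i'(\operatorname{Im}Z^\pm)\chi_{2i}+\sum_{l\ge3}l^{-a}\zeta_l\phi_l.
$$

These curves satisfy (B.11) and are independent of $z$.

Their values at $m$ given times involve only subvectors $S_I$ and $S'_{I'}$ with $|I|+|I'|\le m$. By Lemma 4, for bounded $g_1$ and $g_2$, the conditional expectation of $g_1(S_I)g_2(S'_{I'})$ given $(Z^\pm,z)$ is a polynomial in $Z^\pm$ of degree at most $m$. This polynomial is the same for both signs. By (B.12), $(Y,S_I,S'_{I'})$ has the same law in the two models. Adding the independent Gaussian series and the error proves property 3.

*Step 3: the conditions.* Condition (C2) is immediate. For (C3), write

$$
X^\pm=(\operatorname{Re}Z^\pm)\phi_1+(\operatorname{Im}Z^\pm)\phi_2+H+\sum_{l\ge3}l^{-a}\zeta_l\phi_l.
$$

Here $H$ is a bounded random element of a finite-dimensional space $\mathcal F$ orthogonal to $\phi_1$ and $\phi_2$. The cosine coefficients of the $\chi_{hi}$ decay faster than any power, so $\|\cdot\|_a$ is finite on $\mathcal F$.

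Take a $\|\cdot\|_a$-orthonormal basis that begins with multiples of $\phi_1,\phi_2$ and a basis of $\mathcal F$. In this basis, all later coordinates of $X^\pm$ are independent standard normal variables, independent of the initial block. The variable $Z^\pm$ has a bounded density with compact support, and $H$ is bounded. Hence the initial block has density at most a constant times that of $N(0,2I)$.

The law of $X^\pm$ is therefore bounded by a constant multiple of a centered Gaussian law under which $\|f\|_{-a}^2\le\operatorname{Var}\langle X,f\rangle\le2\|f\|_{-a}^2$. Both parts of (C3) follow. ∎

**Lemma 4.** *For each $m\ge1$ there are an integer $N$ and uniformly bounded random vectors $S(u)\in\mathbb R^N$, $u\in[-2,2]$, with $\sum_iS_i(u)=u$ and the following property. For every index set $I$ with $|I|\le m$ and every bounded measurable $g$, the function $u\mapsto Eg\{S_I(u)\}$ is a polynomial of degree at most $|I|$.*

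*Proof.* Let $V_1,\ldots,V_{m+1}$ be independent and uniform on $[0,1]$. Write $u+2+\sum_iV_i=J+F$, with $J$ an integer and $F\in[0,1)$. Given these variables, let $A$ be uniform on the vectors in $\{0,1\}^{m+5}$ with exactly $J$ ones. Define

$$
S(u)=(A_1,\ldots,A_{m+5},-V_1,\ldots,-V_{m+1},F-2).
$$

Its coordinates sum to $u$.

Suppose $I$ contains $r$ of the $A_i$ and $l$ of the $V_i$, so that $r+l\le m$. Given all the $V_i$, the probability of a specified pattern of the selected $A_i$ with $k$ ones is

$$
q(J)=(J)_k\,(m+5-J)_{r-k}\big/(m+5)_r,
$$

where $(x)_k$ is the falling factorial. This is a polynomial of degree $r$.

Let $B_h$ be the density of a sum of $h$ uniform variables, that is, the cardinal B-spline of order $h$. Take $h=m+1-l$, which exceeds $r$. Given the selected $V_i$, with sum $\nu$, the pair $(J,F)$ has density $B_h(j+f-u-2-\nu)$ at $(j,f)$. It therefore suffices to show that $\sum_{j\in\mathbb Z}q(j)B_h(j-x)$ is a polynomial in $x$ of degree at most $r$.

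This classical property follows by induction on $r$ from $\sum_jB_h(j-x)=1$ and

$$
\frac d{dx}\sum_jq(j)B_h(j-x)=\sum_j\{q(j+1)-q(j)\}B_{h-1}(j-x).\qquad∎
$$

#### Proof of Theorem 3

Let $m<2K$. With standard normal errors, the two models of Theorem 2 belong to $\mathcal P_A\cap\mathcal P_B$ and give the same law to the data. By the triangle inequality, every estimator has risk at least $\sin^2\{\pi/(6K)\}$ under one of them. The estimator $\{0\}$ has risk at most $M^2$.

For $m\ge2K$, the upper bound is Theorem 1. For the lower bound, let $X=\sum_{l\ge1}l^{-a}\zeta_l\phi_l$, and let the $\zeta_l$, $\epsilon$ and $e_j$ be independent standard normal variables. Let $z$ be uniform on $\{1,\ldots,K\}$, independent of them, and observed. For $\tau\in\{-1,1\}^p$, put

$$
\xi^0_1=\frac{\phi_1}K+\gamma\sum_{l=p+1}^{2p}\tau_{l-p}\phi_l,\qquad \xi^0_k=\frac{k\phi_1}K\quad(k\ge2),\qquad\gamma=\frac{p^{-s-1/2}}{4K}.
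$$

These models belong to $\mathcal P_A\cap\mathcal P_B$. The Hausdorff distance between any two of them is the $L^2$ distance between their first coefficient functions.

We bound in two ways the Kullback–Leibler divergence per subject caused by changing one sign. Revealing the whole curve gives the bound $2\gamma^2p^{-2a}$.

For the second bound, condition on $z$ and the times. The vector $(y,W_1,\ldots,W_m)$ is then centered normal, with covariance $\Sigma\succeq I$ before the change and $\Sigma'\succeq I$ after it. Only the entries $\operatorname{Cov}(y,W_j)$ change, each by at most $2\sqrt2\,\gamma p^{-2a}$. The sum of the divergences in the two directions is

$$
\tfrac12\operatorname{tr}\{\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\}\le\tfrac12\|\Sigma'-\Sigma\|_F^2\le8m\gamma^2p^{-4a}.
$$

By the definition of $p$, the divergence for the whole sample is at most $8n\gamma^2\min(p^{-2a},mp^{-4a})\le1/2$.

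Assouad's lemma [16, Theorem 2.12] states that, under this bound, every estimator of $\tau$ has maximal expected Hamming error at least $p/4$. Given any estimated set of functions, estimate $\tau$ by the nearest of these models in Hausdorff distance. This at most doubles the error, so

$$
\sup_\tau E\,d_H^2\ge\gamma^2p/4\ge c\,r_{n,m}.\qquad∎
$$
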